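# Deciding the Existence of Simulators for Bounded Security Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** A protocol is secure in the simulation-based sense if some simulator makes an ideal functionality indistinguishable from it. In the symbolic model, known procedures check this for bounded processes once the simulator is given. We study whether a simulator exists, for deterministic simulators and for bounded, deterministic, sequential protocols and functionalities. Protocols may use pairs, hashing, and randomised encryption and signatures. Functionalities may store, compare and forward messages, but do not decrypt, verify signatures, or send cryptographic terms of their own making. We prove that if there is any simulator, even a non-computable one, then there is a finite one of computable size. Existence is therefore decidable, and we show that it is TOWER-complete. It becomes undecidable if the functionality may verify signatures. It is also undecidable for the bit-commitment functionality over one fixed constructor-destructor subterm convergent theory.

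**Keywords:** verification, cryptographic protocols, simulation-based security, synthesis

## 1 Introduction

Two kinds of symbolic security properties are well understood when the number of sessions is bounded. Finding an attack on secrecy is NP-complete [RT03]. Cheval, Kremer and Rakotonirina proved that equivalence of two processes is coNEXP-complete for constructor-destructor subterm convergent theories, and implemented their procedure for trace equivalence in DeepSec [CKR24].

Composable security definitions, such as universal composability [C01], contain one more quantifier. A protocol $R$ realises an ideal functionality $F$ when

$$\text{there exists a simulator } S \text{ such that } R\approx F[S].$$

An equivalence checker can validate a simulator written by the user. An attack found by the checker is inconclusive, since another simulator might work. To prove that $R$ does not realise $F$, one must exclude all programs, including those that traverse their inputs recursively.

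### Contributions

We give a decision procedure for this question and identify two ways in which it becomes undecidable. Throughout, $R$ and $F$ are bounded, deterministic and sequential, and may have else branches. Simulators are deterministic and otherwise unrestricted.

We call a functionality *forwarding* if it does not decrypt, verify signatures, or send cryptographic terms that it has built. This is the usual style of ideal functionalities for channels, key exchange, commitment and password testing.

1. **Small simulators.** For the standard primitives and a forwarding functionality, any simulator can be replaced by a finite decision tree of size at most $\mathrm{tower}(O(|R|+|F|))$.
2. **Complexity.** In this setting, existence of a simulator is TOWER-complete. The algorithm returns a simulator or establishes that there is none.
3. **Undecidability.** The problem is undecidable if $F$ may verify signatures. For a suitable subterm convergent theory it is undecidable even when $F$ is a fixed bit-commitment functionality.

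| Primitives | Functionality | Checking a given finite simulator [CKR24] | Existence of a simulator |
|---|---|---|---|
| standard | forwarding | in coNEXP | TOWER-complete |
| standard | may verify signatures | in coNEXP | undecidable |
| a fixed subterm convergent theory | bit commitment | in coNEXP | undecidable |

*Table 1. Summary of results.*

### Related Work

Decision procedures for equivalence of bounded processes include [B05, CCD13, CKR24]. All take both processes as input. Simulation-based security was formulated in the applied pi calculus by Delaune, Kremer and Pereira [DKP09] and by Böhl and Unruh [BU13]. Our definition is a sequential version of this idea. DeepSec has been used to check such statements with a supplied simulator [PKW]. Canetti and Herzog [CH06] give symbolic criteria for two particular tasks, mutual authentication and key exchange. We know of no earlier procedure that decides the existence of a simulator with the functionality as part of the input.

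The closest decidability results concern strategic properties of protocols [KKW05, KKT07, S12]. Schnoor [S12] allows imperfect information and transfers strategies to a finite game by cutting off deep parts of messages. We also use this idea. In those models, honest parties choose among the branches of prescribed roles, and only the intruder composes messages freely. Here two agents compose arbitrary messages, and each has secrets from the other.

Several other ingredients have classical sources. Our diagrams are a form of the saturation used for static equivalence [AC06]. Neighbourhoods of decreasing radius, and the use of trees as sets in the lower bound, come from the study of first-order theories by Ehrenfeucht–Fraïssé games and pairing functions [FR79]. The undecidability proofs exploit quantification over subterms, as in [V87].

### Article Outline

Section 2 defines the model and states the theorems. Section 3 introduces the data structures of the proof. Section 4 constructs a finite simulator from an arbitrary one, and Section 5 proves it correct. Section 6 contains the complexity and undecidability results.

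## 2 Model

### 2.1 Messages and cryptography

The *standard theory* is the example theory of [CKR24]. Its constructors are $\langle\cdot,\cdot\rangle$, $\mathsf{senc}/3$, $\mathsf{aenc}/3$, $\mathsf{sign}/3$, $\mathsf{pk}/1$, $\mathsf{vpk}/1$ and $\mathsf h/1$. Its destructors have the rules

$$\mathsf{fst}\langle x,y\rangle\to x,\qquad \mathsf{snd}\langle x,y\rangle\to y,\qquad \mathsf{sdec}(\mathsf{senc}(x,y,z),z)\to x,$$
$$\mathsf{adec}(\mathsf{aenc}(x,y,\mathsf{pk}(z)),z)\to x,\qquad \mathsf{verify}(\mathsf{sign}(x,y,z),\mathsf{vpk}(z))\to x.$$

There are four disjoint sets of atoms:

- $\mathcal C$, the finite set of public constants of the instance, including $0$;
- $\mathcal N_E$, the infinitely many nonces of the environment;
- $\mathcal N_P$, the private names of the protocol and the functionality;
- $\mathcal N_S$, the infinitely many private names of the simulator.

A *message* is a constructor term over atoms. Terms are evaluated from the inside out, and fail if a destructor matches no rule.

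A *box* is a message $f(m,r,k)$ with $f\in\{\mathsf{senc},\mathsf{aenc},\mathsf{sign}\}$, and $r$ is its *randomness*. Its *key* is the message that opens it: respectively $k$, the message $z$ if $k=\mathsf{pk}(z)$, and $\mathsf{vpk}(k)$. The *parts* of a compound message are its arguments. A signature $\mathsf{sign}(m,r,s)$ has the fourth part $p=\mathsf{vpk}(s)$. Parts are always smaller than the message.

### 2.2 Protocols and functionalities

A *functionality* is a closed process, with atoms in $\mathcal C\cup\mathcal N_P$, of the grammar

$$P ::= 0\ \mid\ \mathsf{in}(x).P\ \mid\ \mathsf{out}(u).P\ \mid\ \mathsf{if}\ u=v\ \mathsf{then}\ P\ \mathsf{else}\ P\ \mid\ x\leftarrow\mathsf{call}(u).P .$$

A *protocol* is a functionality without calls. The size $|P|$ is the number of symbols of $P$.

Inputs and outputs use one public channel. A call privately sends $u$ to the simulator and binds $x$ to its answer. A failing term selects the else branch of a test and blocks an output or a call. Parties and sessions scheduled by the environment can be expressed by tagging messages. The functionality can relay traffic between the environment and the simulator in the same way.

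**Definition 2.1 (forwarding functionality).** $F$ is *forwarding* if its only destructors are $\mathsf{fst}$ and $\mathsf{snd}$, and the only constructor in its outputs and calls is pairing. Its tests may use all constructors.

### 2.3 Security properties

A *recipe* is a term over handles to previously received messages and over the atoms available to an agent. These atoms are $\mathcal C\cup\mathcal N_E$ for the environment and $\mathcal C\cup\mathcal N_S$ for the simulator. Two message sequences of the same length are *statically equivalent* for an agent if the same recipes succeed on them and the same pairs of recipes give equal results.

We write $\approx$ for trace equivalence. It means that the two processes can execute the same sequences of outputs and of inputs given by the environment's recipes, and that the resulting outputs are statically equivalent for the environment.

**Definition 2.2 (simulator).** A *strategy* $S$ assigns a simulator's recipe to each nonempty sequence of messages. Sequences that are statically equivalent for the simulator receive the same recipe. In $F[S]$, each call is answered by applying $S$ to the arguments of all calls so far, and a failing recipe gives the answer $0$.

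$S$ is a *simulator* for $(R,F)$ if $R\approx F[S]$. It is *finite* if the recipe for each call is selected by a finite decision tree of equality tests between recipes.

**Example 2.3.** Bit commitment with a dishonest committer is described by

$$\begin{aligned}F_{\rm com}={}&\mathsf{in}(x).\ o\leftarrow\mathsf{call}(x).\ \mathsf{out}(0).\ \mathsf{in}(z).\ a\leftarrow\mathsf{call}(z).\\ &\mathsf{if}\ a=0\ \mathsf{then}\ (\mathsf{if}\ o=0\ \mathsf{then}\ \mathsf{out}(0)\ \mathsf{else}\ \mathsf{out}(1))\ \mathsf{else}\ \mathsf{out}(\bot).\end{aligned}$$

The simulator must fix the bit when it sees the commitment $x$. Consider a receiver that acknowledges $x$ and then outputs the bit $\mathsf{fst}(z)$ if $x=\mathsf h(z)$. It has no simulator, because no strategy distinguishes $\mathsf h\langle0,e\rangle$ from $\mathsf h\langle1,e\rangle$ for $e\in\mathcal N_E$. This is a symbolic instance of the extraction problem of [CF01].

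Suppose instead that the receiver first publishes $\mathsf{pk}(k)$ and later checks $x=\mathsf{aenc}(\mathsf{fst}(z),\mathsf{snd}(z),\mathsf{pk}(k))$. It then realises $y\leftarrow\mathsf{call}(0).\mathsf{out}(y).F_{\rm com}$, with a simulator that publishes its own key and decrypts $x$.

### 2.4 Complexity and decision problems

Let $\mathrm{tower}(0)=1$ and $\mathrm{tower}(n+1)=2^{\mathrm{tower}(n)}$. TOWER is the class of problems decidable in time $\mathrm{tower}(p(n))$ for some elementary $p$. Completeness is under elementary reductions [S16].

**Theorem 2.4 (small simulators).** *Let $R$ be a protocol and $F$ a forwarding functionality over the standard theory. If $(R,F)$ has a simulator, it has a finite simulator of size $\mathrm{tower}(O(|R|+|F|))$.*

**Theorem 2.5 (complexity).** *For such pairs, existence of a simulator is TOWER-complete, and a finite simulator can be computed when one exists. Hardness holds for processes that use only pairs and projections.*

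**Theorem 2.6 (undecidability).** *The instances with a finite simulator are recursively inseparable from those with no simulator in each of the following settings:*

1. *the standard theory, with functionalities that are forwarding except that their tests may use $\mathsf{verify}$;*
2. *one fixed constructor-destructor subterm convergent theory, with $F=F_{\rm com}$.*

## 3 Structure of the proof

### 3.1 Overall approach

In Sections 3–5, fix $R$, a forwarding $F$ and a simulator $S^*$. The finite simulator $S$ gives $S^*$ truncated versions of the messages it receives, and returns truncated versions of the answers. We call this imagined interaction with $S^*$ the *shadow*. We will turn any attack on $S$ into an attack on $S^*$ in the shadow.

There are two main difficulties. First, $S$ does not know the contents of unopened boxes. The shadow must be completed as keys arrive, without changing what $S^*$ saw earlier.

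Second, the environment may reconstruct a large answer of $S$ from a few pieces revealed later. Whether it can do so depends on arbitrarily deep subterms, so agreement up to a fixed depth is insufficient. The pointers of Section 3.3 retain the deep subterms that matter.

### 3.2 Diagrams

**Definition 3.1 (diagram).** A *diagram* is a set of nodes, each with at most one *entry*. An entry is either a label in $\mathcal C\cup\mathcal N_S$ or a constructor with one slot per part.

Each slot holds a node, called a *successor*, with two exceptions. The randomness slot of a box may be blank. If it is blank in a signature, the slot $s$ may be blank too. When the slot $s$ is filled, the node in slot $p$ must have the entry $\mathsf{vpk}(s)$, called the *companion* entry.

An entry without blanks is *full*. A *realisation* is a map $\rho$ from nodes to messages that makes all entries true.

For a set $K$ of messages, a realised diagram is *$K$-closed at a node $v$* if:

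- **(F1)** $v$ has a full entry whenever $\rho(v)$ is a pair, an atom of $\mathcal C\cup\mathcal N_S$, or a compound message with all arguments in $K$;
- **(F2)** $v$ has an entry whenever $\rho(v)$ is a box with key in $K$.

For a diagram $H$, let $\langle\rho H\rangle$ be the closure of $\rho(H)\cup\mathcal C\cup\mathcal N_S$ under constructors. We call $\rho$ *faithful* if it is injective and $H$ is $\langle\rho H\rangle$-closed at every node.

**Lemma 3.2 (a diagram determines a view).** *Let $\rho,\rho'$ be faithful realisations of $H$. Then $\langle\rho H\rangle$ is closed under successful destructor applications. The map $\rho(v)\mapsto\rho'(v)$ extends to a bijection $\langle\rho H\rangle\to\langle\rho'H\rangle$ that fixes $\mathcal C\cup\mathcal N_S$ and commutes with all function symbols, including their failures.*

*Proof.* By (F1), $\langle\rho H\rangle$ is freely generated by $\mathcal C\cup\mathcal N_S$ and the values of the nodes without a full entry. The expression of a node over these generators is obtained by unfolding full entries. This gives a bijection that commutes with constructors.

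The effect of a destructor can be read from these expressions. No generator is a pair. A generator with no entry cannot be opened, by (F2). For every other box, the expressions of its content and of its third argument (for a signature, its part $p$) are determined. A message $k$ opens the box exactly when the latter equals $k$, or $\mathsf{pk}(k)$ in the case of $\mathsf{aenc}$. ∎

A finite diagram is *well formed* if it is acyclic, no two nodes have the same full entry, and every node in a slot $p$ has either a $\mathsf{vpk}$ entry or no entry.

Its *canonical realisation* uses a distinct name $\nu_v\in\mathcal N_E$ for each node $v$ without a full entry. A node with no entry has value $\mathsf{vpk}(\nu_v)$ if it fills some slot $p$, and $\nu_v$ otherwise. The other nodes are evaluated by their entries. A blank randomness is $\nu_v$, and a blank signing key is read from the value of $p$. We call $\nu_v$ *hidden* unless it is the value of $v$.

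**Lemma 3.3 (canonical realisation).** *The canonical realisation is faithful, and hidden names do not belong to $\langle\rho H\rangle$. This remains true if some $\nu_v$ are taken in $\mathcal N_P$.*

*Proof.* A hidden name is an atom that is the value of no node, so it is outside $\langle\rho H\rangle$. The value of a node $v$ without a full entry is $\nu_v$, $\mathsf{vpk}(\nu_v)$, or a box with randomness $\nu_v$. No other node has this value, and (F1) follows. Two nodes with full entries and equal values have equal successors, by induction on the value, and hence coincide. Only nodes with entries have boxes as values, which gives (F2). ∎

### 3.3 The key tool: the link graph

The state of $S$ consists of three diagrams.

- The **record** $A$ has as nodes messages for which $S$ has recipes, and is realised by the identity. A message $t\in A$ is *$d$-explored* if $A$ is $K$-closed at $t$, where $K$ consists of the messages obtainable from $A$ by at most $d$ constructor applications. Intermediate results may be reused.
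- The **shadow** $H$ describes the interaction with $S^*$.
- The **link graph** $G$ has nodes called *copies*. A copy $g$ has a *term* $\alpha(g)\in A$ and a *shadow node* $\beta(g)\in H$. The map $\alpha$ realises $G$, so $G$ is acyclic. A message may have several copies.

An *edge* of $G$ joins a copy to a successor. Edges are numbered in order of creation, and edge number $j$ has weight $2^j$. Let

$$b=100(|R|+|F|+1).$$

For copies $g\ne g'$ and a set $Z$ of at most $b$ copies, the *pointer* $\mathrm{ptr}(g,g',Z)$ is the predecessor of $g'$ on the lightest path from $g$ to $g'$ that avoids $Z$, if such a path exists. The weights ensure two properties.

- **(P1)** Lightest paths are unique, and their segments are lightest.
- **(P2)** Adding edges does not change a pointer that is already defined.

Let $\mathrm{cl}(X)$ consist of $X$, its successors, and all pointers whose arguments lie in $X$. Put $\Gamma(x)=(x+2)^{b+3}$. Then $|\mathrm{cl}(X)|+4|X|\le\Gamma(|X|)$.

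The simulator works in *stages*. Its $k$-th call gives a *reception*, stage $2k-1$, and an *answer*, stage $2k$. Let $n$ bound the number of calls of $F$. We allow one extra stage for the analysis, and define

$$d_{2n+1}=b,\qquad N_i=(d_i+1)\,\Gamma^{d_i}(b),\qquad w_i=\Gamma^{N_i}(b),\qquad d_{i-1}=d_i+(w_i+1)^2,$$

where exponents on $\Gamma$ denote iteration.

The *roots* are designated copies of the constants and of the messages exchanged. There are always at most $b$ of them. After stage $i$, the *live* copies are those in $\mathrm{cl}^{d_i}(\text{roots})$. Each stage also designates a set of *present* copies. We maintain the following invariants.

- **(I1)** Live copies are present, and $\alpha$ and $\beta$ are injective on present copies.
- **(I2)** A copy with term in $\mathcal N_S$ has no entry. For every other copy $g$, the entry of $\beta(g)$ is the image of the entry of $g$, both being possibly absent. If such a $g$ has no full entry, it is the only such copy with shadow node $\beta(g)$, and is called the *owner* of that node.
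- **(I3)** If $g$ is live, then $\alpha(g)$ is $d_i$-explored. If moreover $\alpha(g)\notin\mathcal N_S$, its entry in $A$ is the image of the entry of $g$, both being possibly absent. If instead $\alpha(g)\in\mathcal N_S$, then $\beta(g)$ has no full entry, except possibly a label in $\mathcal N_S$.
- **(I4)** $H$ is well formed.

At stage $0$ each diagram consists of the labelled constants, and all copies are present roots.

## 4 Generation of the simulator

### 4.1 Windows

Both kinds of stage extend $G$ from a *source diagram* $D$, with a map $\delta:G\to D$ and designated nodes that become roots. The source is $(A,\alpha)$ at a reception and $(H,\beta)$ at an answer. We write $d,N,w$ for $d_i,N_i,w_i$. The word "old" refers to the state after stage $i-1$, as do $\mathrm{cl}$ and "live" in Steps 1 and 2.

**Step 1: candidates.** Let $Y_0\subseteq D$ consist of the images of the old roots and the designated nodes. Obtain $Y_{a+1}$ from $Y_a$ by adding:

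- the successors of $Y_a$ in $D$;
- the images of the live copies in $\mathrm{cl}(X_a)$, where $X_a$ is the set of live copies with image in $Y_a$.

Put $Y=Y_N$. Then $|Y|\le w$.

**Step 2: interface.** The sets $Y\cap\delta(\mathrm{cl}^{j(w+1)}(\text{old roots}))$ increase with $j$ and are nonempty. They therefore agree for $j$ and $j+1$ for some $j<w$. The *interface* $I$ consists of the copies in $\mathrm{cl}^{j(w+1)}(\text{old roots})$ with image in $Y$. It satisfies:

> **(Gap)** Every copy in $\mathrm{cl}^{w+1}(I)$ is live, and belongs to $I$ if its image is in $Y$.

The *copy of* $v\in Y$ is the member of $I$ with image $v$, if there is one. Otherwise it is a new copy with image $v$. Below, $\mathrm{cl}^j(I)$ always refers to the old graph.

**Step 3: entries.** For $a=0,\dots,N$ in turn, form $G^a$ by giving the copy of each $v\in Y_{a-1}$ the entry of $v$, and adding the companion entry when there is one. Here $Y_{-1}=\varnothing$. Labels are never transferred. At an answer, only new copies receive entries, and only full ones; an interface copy already has any companion entry it needs, by (I2) and (I3). By (Gap), old entries are only extended.

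**Lemma 4.1 (window).** *For some $e\le N$, every member of $\mathrm{cl}^d(\text{roots})$, computed in $G^e$, is the copy of a node of $Y_{e-1}$.*

*Proof.* Let $C_a$ be this closure in $G^a$. By (P2) these sets increase, and they have at most $\Gamma^d(b)$ elements. Thus $C_{e-d-1}=C_e$ for some positive multiple $e\le N$ of $d+1$.

It suffices to show that $C_a$ consists of copies of nodes of $Y_{a+d}$ when $a+d\le N$. Let $X$ consist of copies of nodes of $Y_j$, with $a\le j<N$. We show that its closure in $G^a$ consists of copies of nodes of $Y_{j+1}$.

Both ends of a new edge are copies of nodes of $Y_a$. This covers successors through new edges and pointers whose path ends with a new edge. A successor through an old edge lies in the old closure of $X\cap I$.

Finally, let the path defining $\mathrm{ptr}(g,g',Z)$ end with an old edge. Let $g''$ start its longest final segment of old edges. Then $g''$ is $g$ or the end of a new edge. Hence $g''$, $g'$ and the old members of $Z$ are interface copies of nodes of $Y_j$. By (P1), our pointer is their old pointer.

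In the last two cases we obtain a member of $\mathrm{cl}(I)$ with image in $Y_{j+1}$. It belongs to $I$ by (Gap). ∎

The new link graph is $G^e$, after discarding the new copies that cannot be reached from a root. The remaining new copies are *born* at this stage. The *present* copies are the remaining copies of nodes of $Y_e$.

We will use three consequences of the construction.

- A copy is present during an interval of stages that starts at its birth.
- Both ends of an edge are present when it is created.
- A copy within distance $b$ of a root stays live forever. We call it *permanent*.

### 4.2 Receptions

On receiving $m$, the simulator records it and designates it as a root. While some message of $Y$, computed in the current record, is not $d$-explored, $S$ adds the missing entry.

It finds this entry by trying the projections, and then all candidate keys and argument tuples built with at most $d$ applications each. It records the parts found, and records with full entries the messages it composed in the successful attempt. These include $\mathsf{pk}(z)$ when it opens an $\mathsf{aenc}$ box with $z$, and $\mathsf{vpk}(s)$ when it composes a signature with $s$. It also fills the slot $s$ of every signature entry whose $p$ has an entry. The set $Y$ only grows, so the loop has at most $2w$ iterations.

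Then $S$ constructs the window and defines $\beta$ on new copies in order of increasing term size.

- If $g$ has a full entry whose image is the old entry of some node, $\beta(g)$ is that node.
- Otherwise $\beta(g)$ is a new node. It receives the image of the entry of $g$, if there is one.

Finally, when the entry of an interface copy has been extended, the entry of its shadow node is extended to match.

### 4.3 Answers

Take the canonical realisation $\rho$ of $H$, and apply $S^*$ to the values $\rho\beta(g)$ of the received roots. By Lemma 3.2 the result lies in $\langle\rho H\rangle$. Add nodes with full entries for those subexpressions of the result, and their companions, that are not yet values of nodes. Designate the node of the result as a root, and construct the window.

Each new copy without an entry receives a fresh name of $\mathcal N_S$ as its term. The terms of the other new copies are computed from their entries. All these terms are recorded with full entries, and $S$ answers with the term of the designated root.

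In a run of $F[S]$, a fresh name occurs in no earlier message. We use this fact throughout.

### 4.4 Preservation of the invariants

**Lemma 4.2 (separation).** *A new copy shares neither its term nor its shadow node with a member of $\mathrm{cl}(I)$.*

*Proof.* For $\delta$ this is (Gap). Let $\epsilon$ be the other of the maps $\alpha,\beta$. The *height* of a present copy $g$ is the largest number $h\le w$ of new copies on a path of new copies starting at $g$. We show by induction on $h$ that $\epsilon(g)=\epsilon(g')$ and $g'\in\mathrm{cl}^{w+1-h}(I)$ imply $g=g'$.

For $h=0$ this is the old (I1). Suppose that $g$ is new. We first check that $g$ and $g'$ have full entries.

- At a reception, $\beta(g)$ is old, so $g$ has a full compound entry. So does $g'$, by (I2) and (I3).
- At an answer, $\alpha(g)$ contains no fresh name. Hence $g$ has a full entry, and the arguments of $\alpha(g)$ are obtained from the old record by at most $w$ applications. By (I3), $g'$ has a full entry.

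Their successors coincide by induction. Thus $\delta(g)=\delta(g')$; at an answer this uses the uniqueness of full entries in $H$, which the added nodes preserve. This contradicts (Gap). ∎

**Lemma 4.3 (invariants).** *Each stage preserves (I1)–(I4).*

*Proof.* **(I1)** Live copies are present by Lemma 4.1. By Lemma 4.2, it remains to compare two new copies with the same image under $\epsilon$. Both have full entries, because the other new copies receive fresh images. By induction they have the same successors. They then have the same image under $\delta$, and coincide.

**(I2)** This holds by construction. In particular, an entry of $H$ is extended only together with that of its owner.

**(I3)** At a reception, use the exploration loop and Lemma 4.1. The shadow node of an interface copy with term in $\mathcal N_S$ is unchanged, by (I1).

At an answer, new live copies satisfy (I3) by Lemma 4.1. The record entries of interface terms are unchanged, by Lemma 4.2. An argument or key of an old message contains no fresh name. If it can be built in $d_i$ applications from the new record, it can therefore be built in $d_i+w\le d_{i-1}$ applications from the old one.

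**(I4)** An answer clearly preserves well-formedness. Consider a reception. A node without an entry in a slot $p$ has an owner with a $\mathsf{vpk}$ term, so it can only acquire a $\mathsf{vpk}$ entry.

Present copies whose shadow nodes have the same full entry coincide, by (I1). A new node repeats no old full entry. The remaining possibility is that the entry of $\beta(g)$, for $g\in I$, becomes full and repeats an old entry. All successors of $g$ then have old shadow nodes. A new copy with an old shadow node has a full entry whose successors again have old shadow nodes. Thus the arguments of $\alpha(g)$ can be built from the old record in $w$ applications. By (I3) its entry was already full, a contradiction.

For acyclicity, put $\omega(t)=(j,|t|)$, where $j$ is the last stage at which $S$ chose a name occurring in $t$, or $0$ if there is none. Order pairs lexicographically. Then $\omega$ decreases from a message to its parts. We maintain a map $\mu:H\to\mathbb N^2$ such that:

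- $\mu$ strictly decreases from a node to its successors;
- its first components are at most the current stage;
- $\mu(\beta g)\le\omega(\alpha g)$ for every copy $g$, with equality for owners.

A node created for $g$ at a reception gets the value $\omega(\alpha g)$. Nodes added at an answer $i$ get values $(i-1,k)$ with sufficiently large $k$. All nodes then lie below the fresh names of that stage. When a new copy $g$ with a full entry is mapped to an existing node, lower the value of that node to $\omega(\alpha g)$ if necessary. Treating smaller terms first, this preserves all three conditions. Finally, extending the entry of an owner respects $\mu$, because of the equality. ∎

**Lemma 4.4 (earlier views are unchanged).** *A faithful realisation $\rho$ of the new shadow restricts to a faithful realisation of the old shadow $H$.*

*Proof.* Let $K=\langle\rho H\rangle$. An answer changes neither this set nor the old entries, so consider a reception.

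If $g$ is new and $\rho\beta(g)\in K$, then $g$ has a full entry whose arguments have values in $K$. This holds by construction if $\beta(g)$ is old. Otherwise its value is not that of an old node, and we apply (F1) in the new shadow, noting that a reception adds no labels. By induction:

> $(\dagger)$ If $g$ is present and $\rho\beta(g)\in K$, then $\alpha(g)$ can be built from the old record in at most $w$ applications.

Suppose an old node violates (F1) in $H$. It has a full entry in the new shadow, so it has an owner $g\in I$ whose entry was extended. Either $\alpha(g)$ is a pair, or $(\dagger)$ applies to its arguments. In both cases the old entry was full by (I3), a contradiction.

Suppose an old node violates (F2). Again its owner $g\in I$ has received an entry, and it suffices to build the key of $\alpha(g)$ from the old record in $w$ applications. For $\mathsf{senc}$ and $\mathsf{sign}$ the key fills a slot, and $(\dagger)$ applies.

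For $\mathsf{aenc}$, the third successor $g'$ has value $\mathsf{pk}(z)$ with $z\in K$. If $g'$ is new, it has a full entry, and $(\dagger)$ applies to its successor. If $g'\in I$, its shadow node had a full entry by (F1), just proved. Then (I2) and (I3) put the key in the old record. ∎

**Corollary 4.5 (consistency of the shadow).** *Let $\rho$ be a faithful realisation of the shadow at any stage. At each call answered so far, $S^*$ applied to the values $\rho\beta$ of the received roots returns the value $\rho\beta$ of the answer root.*

*Proof.* Restrict $\rho$ to the shadow preceding that answer by Lemma 4.4. Compare it with the canonical realisation by Lemma 3.2. ∎

**Lemma 4.6 (size).** *$S$ is a finite strategy of size $\mathrm{tower}(O(|R|+|F|))$.*

*Proof.* Make all choices according to the order in which nodes were created. The three diagrams up to isomorphism, and all recipes, then depend only on the outcomes of the tests made by $S$. These are the exploration tests and the comparisons of new messages with recorded ones. Their number and the sizes of the recipes are elementary in $d_0$.

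Tabulate the answers by test outcomes, answering $0$ on outcomes that no run produces. The shadow and $S^*$ are used to define this decision tree, but are not part of it. Finally, $d_{i-1}$ is bounded by a fixed number of exponentials of $d_i$, and $n\le|F|$. ∎

## 5 Correctness of the simulator

Suppose, for a contradiction, that $R\not\approx F[S]$.

### 5.1 Attacks in normal form

Write the environment's computation as a sequence of instructions on registers. An instruction loads an atom, applies a function symbol, sends, or receives. Run the sequence against $R$ (the *real* run) and against $F[S]$ (the *ideal* run). Each process performs its silent steps, including calls, just before its next visible action is attempted.

A *discrepancy* is an instruction that can be executed in only one run, or whose result equals an earlier register in only one run. Unfolding the recipes of an attack gives a sequence with a discrepancy. Insert instructions so that:

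- **(N1)** all of $\mathcal C$ and all nonces used are loaded first;
- **(N2)** $\mathsf{vpk}(s)$ is computed before signing with $s$;
- **(N3)** a pair obtained in the ideal run by a receive or a destructor is immediately projected, recursively.

Stop at the first discrepancy, called the *last instruction*. Before it, identify registers with equal values and delete redundant computations.

A register $q$ now has a real value $q^R$ and an ideal value $q^F$, and each determines $q$. It is *loaded*, *composed* or *learned* according to whether it was first obtained by a load, by a constructor, or by a receive or destructor.

The real value of a learned register is a name of $R$ or was composed by $R$, since otherwise it would already be in a register. Hence there are at most $|R|$ learned registers.

A *rest point* is a moment before the last instruction at which the ideal register values are closed under projections. By (N3), calls, visible actions and constructor instructions start at rest points.

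### 5.2 What the environment and the functionality can reach

In the ideal run, a message is *exposed* once it has been a register value or the value of a subterm of an output or call of $F$. It is *built outside* once it has been a composed register, or a pair constructed by $F$ in an output or call. The parts of a message built outside are exposed.

Since $S$ records with a full entry everything it composes and retains, induction on time gives:

> $(\star)$ Every compound subterm of a recorded or exposed message has a full entry in $A$ or has been built outside.

**Lemma 5.1 (exposure).** *The following hold before the last instruction.*

1. *An exposed message that is in $\mathcal N_S$, or is compound and not built outside, has a permanent copy.*
2. *Let $g$ be born at a reception. Then $\alpha(g)\notin\mathcal N_S$, and $\alpha(g)$ has been built outside if it is compound. Moreover, either $\alpha(g)$ is already a register value, or it is a pair or a name of $F$ and $g$ is permanent.*

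*Proof.* (1) Such a message is first exposed as an answer of $S$, or by a destructor applied to an exposed message $u$. In the second case $u$ was not built outside, for otherwise the result would have been exposed earlier.

Iterating gives a chain of arguments that starts at an answer. Each step is a projection of $F$ or produces a learned register, so the length is at most $|R|+|F|$. By $(\star)$, the messages of the chain other than the last have full entries at the stage of that answer. By (I3), the chain is the image of a path from its root.

(2) The copy $g$ is reached through new copies, either from a new root or from an interface copy whose entry was extended. The term of a new root is exposed. The term of an extended interface copy had no full entry. It was therefore built outside and is not a pair, so its parts are register values.

The term of a new copy has no older permanent copy. If this term is exposed, (1) shows that it is an atom outside $\mathcal N_S$ or was built outside. Its parts are then exposed too. This proves the first assertion along the path.

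By (N2) and (N3), the parts of a register value that was built outside are register values. The terms that are not register values therefore form an initial segment of a path from the new root. They are distinct pairs built by $F$, possibly followed by a name of $F$. This segment has length at most $|F|$. ∎

### 5.3 Replaying the environment

Let $U_0$ contain:

- the values received or computed by $R$;
- the real operands and results of the destructor instructions and of the last instruction;
- the real value of the earlier register involved in the discrepancy, if there is one.

Let $U$ add their subterms at depth at most two. Then $|U|\le13(3|R|+5)$. Let $Q_0$ be the set of registers with real value in $U$. It includes all learned, sent and received registers. Obtain $Q_{j+1}$ by adding the operands of the composed registers of $Q_j$, and put $\lambda=|U|+1$.

For the analysis only, perform one more reception, the *final stage*. Its record is the diagram of all messages, with all full entries and labels. Its designated roots are the ideal values of $Q_0$, all values computed by $F$, and the ideal result of the last instruction if there is one. There are at most $b$ roots in total. Lemmas 4.1–4.4 apply, since they do not use the availability of recipes for the new record.

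Let $\rho$ be the canonical realisation of the final shadow, where the node of each live copy of a name of $F$ is realised by that name. For the term $t$ of a live copy $g$, write $t^*=\rho\beta(g)$. The invariants and Lemma 3.3 give:

- **(S1)** The map $t\mapsto t^*$ is injective.
- **(S2)** $f(t_1,\dots,t_k)^*=f(t_1^*,\dots,t_k^*)$ at distance less than $b$ from the roots. This covers the ideal values of $Q_\lambda$.
- **(S3)** The map fixes constants and names of $F$, and sends $\mathcal N_E$ into $\mathcal N_E$.
- **(S4)** For $t\in\mathcal N_S$, the message $t^*$ is an atom, or $\mathsf{vpk}$ of a hidden name, or a box with hidden randomness.

The next lemma is where pointers are needed.

**Lemma 5.2 (the environment can follow).** *Fix a rest point. Let $K$ be the constructor closure of $\mathcal C\cup\mathcal N_E$ and the ideal register values so far. If $t\in K$ has a live copy at the final stage, then $t^*$ can be built by constructors from $\mathcal C\cup\mathcal N_E$ and the messages $(q^F)^*$ for registers $q$ learned so far.*

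*Proof.* Call an element of $K$ a *generator* if it is an atom outside $\mathcal C\cup\mathcal N_E$, or has an argument outside $K$. Generators are values of learned registers and are not pairs. Let $Z$ be the set of their final roots, so $|Z|\le b$.

A compound generator has not been built outside by the rest point. By Lemma 5.1(1), every generator other than a name of $F$ has a permanent copy born before the rest point. By (I1), this is its copy in $Z$. Let $z$ be the live copy of $t$. We may assume $z\notin Z$.

**Claim.** No path from $z$ that avoids $Z$ ends at a copy without successors whose term is outside $K$.

Otherwise fix such an endpoint, and take the lightest $Z$-avoiding path $\pi$ from $z$ to it. Let $g_0$ be the last copy on $\pi$ with term in $K$. Let $g_1,\dots,g_l$ be the following copies, and put $t_j=\alpha(g_j)$.

Since $t_0$ has a part outside $K$, it is a compound generator. Its permanent copy lies in $Z$ and differs from $g_0$, so it was born after $g_0$. We may thus take the largest $k$ such that $t_k$ has a copy $\hat g$ born after $g_k$ and before the rest point. Let $i$ be the birth stage of $\hat g$, and $I$ the interface of that stage.

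We first show that $k<l$. The term $t_k$ is not in $\mathcal N_S$, because answers introduce only fresh names and receptions introduce no copies of such names. If $k=l$, the copy $g_l$ has no entry and was therefore born at a reception. As $t_l\notin K$, Lemma 5.1(2) makes $g_l$ permanent. This excludes a later copy.

Next, $\hat g$ has a full entry. At an answer this holds because its term is compound. At a reception, Lemma 5.1(2) excludes $k=0$, and for $k>0$ it shows that $\hat g$ is a permanent copy of a pair.

The copy $g_k$ is not present at stage $i$ or later. Hence the edge $g_k\to g_{k+1}$ was created before $i$. The successor of $\hat g$ with term $t_{k+1}$ is present at $i$. If it differed from $g_{k+1}$, it would have been born after $g_{k+1}$, contrary to the choice of $k$. Therefore $g_{k+1}\in I$.

Let $z'$ start the longest segment of $\pi$ that ends at $g_{k+1}$ and uses only edges created before $i$. Then $z'$ was born before $i$. It is either $z$ or the end of an edge created at stage $i$ or later, so $z'\in I$. Similarly, the set $Z'$ of members of $Z$ born before $i$ is contained in $I$. By (P1), in the graph preceding stage $i$,

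$$g_k=\mathrm{ptr}(z',g_{k+1},Z')\in\mathrm{cl}(I).$$

But the new copy $\hat g$ has the same term as $g_k$. This contradicts Lemma 4.2 and proves the claim.

We now show, by induction in the acyclic graph $G$, that $\rho\beta(g)$ can be built as required for every $g$ reachable from $z$ by a $Z$-avoiding path. The values of members of $Z$ are given.

Suppose $g$ has no successors, so that $\alpha(g)\in K$. This term is not in $\mathcal N_S$, since the only copy of such a generator is its permanent copy in $Z$. Nor is $g$ a live copy of a name of $F$, which would also lie in $Z$. By (I2), its value is a constant, a name of $\mathcal N_E$, or $\mathsf{vpk}$ of such a name.

If $g$ has successors, its value is built from their values and possibly a hidden randomness in $\mathcal N_E$. It remains to obtain the signing key when the slot $s$ is blank. In that case the term of the successor $p$ was recorded without an entry when $g$ received its entry. A compound generator has a full entry whenever it is recorded, by $(\star)$ up to the rest point and hence also afterwards. So $p\notin Z$. The signing key is then either a hidden name or the value of the successor of $p$. ∎

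**Lemma 5.3 (the shadow run).** *$F[S^*]$ has a trace that follows the ideal run, with each value $t$ of $F$ replaced by $t^*$. For $q\in Q_\lambda$, the environment can deduce $(q^F)^*$ in this trace at the time $q$ is created.*

*Proof.* Follow the ideal run. By (S1)–(S4), starring commutes with the constructors and projections evaluated by $F$, including failures, and preserves the outcomes of tests. By Corollary 4.5, $S^*$ returns the starred answers.

For a loaded register use (S3), and for a composed register use Lemma 5.2. A learned register is a starred output, or results from the same destructor applied to starred operands in $Q_0$, by (S2). Sent registers belong to $Q_0$, so every input has a recipe. ∎

### 5.4 Replaying the protocol

Since $S^*$ is a simulator, $R$ executes the trace of Lemma 5.3 with statically equivalent outputs. Evaluating recipes on both sides gives a bijection $\iota$ from the messages deducible against $F[S^*]$ to those deducible against $R$. It fixes $\mathcal C\cup\mathcal N_E$ and commutes with all function symbols, including failures. For $q\in Q_\lambda$, put

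$$\hat q=\iota\big((q^F)^*\big).$$

The map $q\mapsto\hat q$ is injective. From now on, count a function application in the last instruction as a computation of $R$.

Define $\varphi$ on $U$ and on the real values of $Q_\lambda$ as follows.

- If $q$ is loaded, or is a composed register of $Q_\lambda\setminus Q_{\lambda-1}$, let $\varphi(q^R)=\hat q$.
- Let $\varphi$ fix the names of $R$.
- On the remaining compound messages, let $\varphi$ commute with the head constructor.

The last clause is well defined. Such a message is the value of a composed register of $Q_{\lambda-1}$, or was composed by $R$ from members of $U_0$.

**Lemma 5.4 (the real run is reproduced).** *In the shadow trace, $R$ follows the real run with each value $u$ replaced by $\varphi(u)$, and with the same outcomes of tests and destructors. Moreover, $\varphi$ is injective on $U$, and $\hat q=\varphi(q^R)$ for $q\in Q_\lambda$.*

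*Proof.* We use induction along the real run. Assume that $\hat q=\varphi(q^R)$ for the registers of $Q_\lambda$ created so far. We first prove injectivity on the members of $U$ that have occurred, that is, are subterms of values computed so far.

For such a message $u$, let $h(u)=0$ if it is the value of an existing register. Otherwise it is a name of $R$ or was composed by $R$. Let $h(u)$ then be $1$ for a name, and one more than the largest value of $h$ on its arguments for a compound message. Thus $h(u)<\lambda$.

We show that $\varphi(u)=\varphi(u')$ implies $u=u'$ whenever $u'$ is a member of $U$ that has occurred, or the value of an existing register of $Q_{\lambda-h(u)}$. Use induction on $|\varphi(u)|$.

If both messages are values of existing registers, the injectivity of $q\mapsto\hat q$ applies. Otherwise, exchanging them if necessary, assume $h(u)\ge1$. Then $u'$ is not the value of a register of $Q_\lambda\setminus Q_{\lambda-1}$. So $\varphi$ preserves its head if it is compound, and sends it into $\mathcal C\cup\mathcal N_E$ if it is a loaded atom. If $u$ is a name of $R$, this forces $u'=u$. If $u$ is compound, then $u'$ has the same head. The arguments of $u$ have smaller $h$, and those of $u'$ lie in $U$ or are values of existing registers of $Q_{\lambda-h(u)+1}$. They are pairwise equal by induction.

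On $U$, the map $\varphi$ preserves heads and sends atoms to atoms. A destructor inspects only heads and equalities at depth at most two in its operands. The next test or destructor of $R$ therefore has the same outcome in both runs, and constructors commute with $\varphi$. An input delivers $\hat q=\varphi(q^R)$.

It remains to check the equation for a new register. For a loaded or composed register, use the definition of $\varphi$ and (S2). For a received register, $\hat q$ is the output of $R$ in the shadow trace. For a destructor, apply the equation to its operands. ∎

**Proof of Theorem 2.4.** By Lemma 4.6, it suffices to refute the discrepancy.

If the last instruction is a visible action possible in only one run, Lemmas 5.3 and 5.4 give the same difference between $R$ and $F[S^*]$. This is impossible.

If it succeeds in both runs, with results $v^R$ and $v^F$, then $\iota((v^F)^*)=\varphi(v^R)$. The three maps are injective. Hence $v^F=q^F$ exactly when $v^R=q^R$, for the register $q$ involved, and there is no discrepancy.

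If it is a destructor that succeeds only in the ideal run, it succeeds on the starred operands and on their images under $\iota$. Lemma 5.4 then makes it succeed in the real run.

Finally, suppose it is a destructor that succeeds only in the real run. It then succeeds on the starred ideal operands. Let $q$ be its first operand. By (S1)–(S4), this success is reflected in the ideal run unless $q^F\in\mathcal N_S$ and $(q^F)^*$ is a box with hidden randomness $\nu$. Indeed, the star of an atom is never a pair or a $\mathsf{pk}$ term. Also, $\mathsf{vpk}$ of a hidden name cannot verify a signature whose signing key is the value of a node.

In the exceptional case, the box $(q^F)^*$ was composed by some agent in the shadow trace or in the recipe that deduces it. This agent is not $F$, which is forwarding. It is not $S^*$, which computes only within $\langle\rho H\rangle$, by Lemma 3.2. The environment therefore composed it from deducible arguments, and $\hat q=\varphi(q^R)$ also has randomness $\nu$.

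Now $q^R$ is a box, and its randomness $r\in U$ satisfies $\varphi(r)=\nu\in\mathcal N_E$. Thus $r$ is a loaded atom, and $\nu=r^*$ is the value of a node. This contradicts the fact that $\nu$ is hidden. ∎

## 6 Complexity and undecidability

### 6.1 Upper bound

For a finite strategy $S$, inlining its decision trees turns $F[S]$ into a bounded process. We use the theorem of [CKR24] that trace equivalence of bounded processes over a constructor-destructor subterm convergent theory is in coNEXP.

Enumerate the finite strategies up to the computable bound of Theorem 2.4, modulo renaming of $\mathcal N_S$, and check each of them. This takes time $\mathrm{tower}(O(|R|+|F|))$ and returns a simulator exactly when there is one.

### 6.2 Lower bound

We construct finite games refereed by $F$. The environment moves by an input, which $F$ forwards to the simulator. The simulator moves by answering a call. The referee uses only constants, pairs, projections and equality tests. The environment cannot use the simulator's names, so its winning moves will be built from $0$, $1$ and pairs alone.

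A *machine* is a deterministic step function on messages that the referee can compute and under which no state recurs. A state without a successor is *terminal*.

The *navigation* machine has states $\langle a,y\rangle$. Such a state is terminal if $a$ or $y$ is not a pair, or if $\mathsf{fst}(y)$ is a special constant $\#$. Otherwise it steps to $\langle\mathsf{snd}(a),\mathsf{fst}(y)\rangle$ if $\mathsf{fst}(a)=0$, and to $\langle\mathsf{snd}(a),\mathsf{snd}(y)\rangle$ if not. Write $y/a$ for the second component of the terminal state reached.

Let $T_0=2$ and $T_{k+1}=2^{T_k}-1$. We define games $\mathrm{Nav}_k(a,y,z)$ such that:

- the environment wins if $z\ne y/a$;
- the simulator wins if $z=y/a$ and navigation takes at most $T_k$ steps.

In $\mathrm{Nav}_0$ the referee performs up to two steps and checks the result. Given $\mathrm{Nav}_k$, a machine, a state $t$ and a test $\chi$, the game $\mathrm{Run}_k(t,\chi)$ proceeds as follows.

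1. The simulator supplies $W$. To *prove a state* $u$, it must supply some $a'$ and win $\mathrm{Nav}_k(a',W,\langle\#,u\rangle)$.
2. The environment either demands a proof of $t$, or supplies $a$.
3. In the latter case the simulator supplies $z$. The environment either plays $\mathrm{Nav}_k(a,W,z)$ or accepts $z$.
4. If the accepted $z$ is not of the form $\langle\#,u\rangle$, the simulator wins. If $u$ is terminal, the simulator wins exactly when $\chi(u)$ holds. Otherwise it must prove the successor of $u$.

Suppose the run from $t$ has at most $2^{T_k}$ states and ends in a state satisfying $\chi$. The simulator wins by choosing a balanced tree $W$ whose leaves are $\langle\#,u\rangle$ for these states.

Suppose instead that the run does not end in such a state. For any $W$, the set of states $u$ with $\langle\#,u\rangle=W/a$ for some $a$ is finite. Each member has an address $a$ that is a list over $0,1$. This set omits $t$, or contains a terminal state violating $\chi$, or contains a state but not its successor. The environment challenges that defect and wins.

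We can therefore define $\mathrm{Nav}_{k+1}(a,y,z)$ as $\mathrm{Run}_k(\langle a,y\rangle,\chi)$ for navigation, where $\chi$ compares the second component with $z$. Each level uses three copies of the previous one, so these games have elementary size.

Every language in TOWER is decided by a deterministic two-counter machine within $\mathrm{tower}(p(n))$ steps, for an elementary $p$ and an elementary input encoding [M67]. Encode configurations by constants and pairs, and add a clock so that no state recurs. Take $\mathrm{Run}_k$ for this machine, with $\chi$ testing acceptance and $k=p(n)+O(1)$.

Pad all branches to the same number of inputs. Let $F$ finally output $0$ if the simulator wins and $1$ otherwise. Let $R$ perform that many inputs and output $0$.

The winning strategy described above uses only pairs, projections and comparisons, so it is a simulator when the machine accepts. When the machine rejects, the environment's winning moves give, against any strategy, a trace with output $1$. This completes the proof of Theorem 2.5. ∎

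### 6.3 Undecidability

Fix a deterministic two-counter machine whose accepted and rejected inputs are recursively inseparable. Encode configurations by pairs and constants. Halting configurations have no successor. For a given input, let $\gamma_0,\gamma_1,\dots$ be the run. In both reductions, rejection gives a finite simulator and acceptance excludes every simulator.

**Proof of Theorem 2.6(1).** Let $R=\mathsf{in}(x).\mathsf{out}(0)$. Given $x$, say that $\sigma$ *carries* $\gamma$ with *tail* $\sigma'$ if $\mathsf{verify}(\sigma,\mathsf{fst}(x))=\langle\gamma,\sigma'\rangle$. Call such a $\sigma$ *faulty* if $\gamma$ is not accepting and $\sigma'$ does not carry a successor of $\gamma$.

The functionality inputs $x$, and outputs $0$ if $\mathsf{snd}(x)$ does not carry $\gamma_0$. Otherwise it calls the simulator on $x$. It outputs $0$ if the answer is faulty and $1$ if not.

If $\gamma_T$ is rejecting, following at most $T$ tails from $\mathsf{snd}(x)$ reaches a faulty signature. A finite simulator finds it.

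If $\gamma_T$ is accepting, take $e\in\mathcal N_E$ and send $\langle\mathsf{vpk}(e),\sigma_0\rangle$, where

$$\sigma_j=\mathsf{sign}(\langle\gamma_j,\sigma_{j+1}\rangle,e,e)\quad(0\le j\le T),\qquad\sigma_{T+1}=0.$$

The simulator cannot deduce $e$. The only signatures it can produce under this key are $\sigma_0,\dots,\sigma_T$, and none is faulty. ∎

**Proof of Theorem 2.6(2).** Use pairs and projections, the constructors $\mathsf{sig}/2$, $\mathsf{tok}_0/1$ and $\mathsf{tok}_1/1$, and the rules

$$\begin{aligned}
\mathsf{get}(\mathsf{sig}(x,k))&\to x,\\
\mathsf{same}(\mathsf{sig}(x,k),\mathsf{sig}(x',k))&\to0,\\
\mathsf{chk}(\mathsf{sig}(x,k),\mathsf{tok}_0(k))&\to0,\\
\mathsf{chk}(\mathsf{sig}(\langle\ell,\mathsf{sig}(\langle\ell',x\rangle,k)\rangle,k),\mathsf{tok}_1(k))&\to0,\\
\mathsf{chk}(\mathsf{sig}(\langle\ell_{\rm acc},x\rangle,k),\mathsf{tok}_1(k))&\to0.
\end{aligned}$$

Here $(\ell,\ell')$ ranges over the transitions of the machine, written as pairs of patterns, and $\ell_{\rm acc}$ matches the accepting configurations. Every right-hand side is a subterm of its left-hand side or a constant, and overlapping rules agree. The theory is thus constructor-destructor and subterm convergent, and it does not depend on the input.

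The protocol inputs $x$, outputs $0$, and inputs $z$. It outputs $i\in\{0,1\}$ if

$$z=\langle i,k\rangle\quad\text{and}\quad x=\langle\mathsf{tok}_i(k),\mathsf{sig}(\langle\gamma_0,\sigma\rangle,k)\rangle$$

for some $k,\sigma$, and outputs $\bot$ otherwise. It can test this using projections and $\mathsf{get}$.

Suppose $\gamma_T$ is rejecting. At the first call, compute $\sigma_0=\mathsf{snd}(x)$ and $\sigma_{j+1}=\mathsf{snd}(\mathsf{get}(\sigma_j))$ as far as they are defined. Answer $1$ if, for some $j\le T$, $\mathsf{same}(\sigma_j,\sigma_0)$ succeeds and $\mathsf{chk}(\sigma_j,\mathsf{fst}(x))$ fails. Otherwise answer $0$.

No such $j$ exists for a commitment to $0$. One exists for a commitment to $1$, because successive successful checks force $\sigma_j$ to contain $\gamma_j$, and no rule applies at $\gamma_T$. At the second call, repeat the protocol's test and answer $0$ exactly when it succeeds. This is a finite simulator for $F_{\rm com}$.

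Suppose $\gamma_T$ is accepting. For $e\in\mathcal N_E$, let $\sigma_j=\mathsf{sig}(\langle\gamma_j,\sigma_{j+1}\rangle,e)$, with $\sigma_{T+1}=0$, and let $x_i=\langle\mathsf{tok}_i(e),\sigma_0\rangle$. From $x_i$ the simulator deduces exactly the constructor terms over its own atoms, $\mathsf{tok}_i(e)$ and $\sigma_0,\dots,\sigma_T$. Among these, $\mathsf{chk}(\sigma,\mathsf{tok}_i(e))$ succeeds exactly on $\sigma_0,\dots,\sigma_T$, for either $i$.

Exchanging $\mathsf{tok}_0(e)$ with $\mathsf{tok}_1(e)$ therefore commutes with all function symbols on deducible messages. So $x_0$ and $x_1$ are statically equivalent for the simulator, and every strategy chooses the same bit for both. The environment commits to the other bit and opens it. The protocol outputs that bit, which $F_{\rm com}$ cannot do. ∎

## 7 Conclusion and future work

For bounded deterministic sequential processes over the standard primitives, with a forwarding functionality, the existence of a deterministic simulator is decidable. Finite simulators suffice, and the problem is TOWER-complete. Unlike the decidability of equivalence, this result does not extend to all constructor-destructor subterm convergent theories, nor to functionalities that verify signatures.

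We have not settled the case of functionalities that decrypt or issue ciphertexts without verifying signatures. It is relevant to receipt-freeness [DKR09], where the unknown process runs inside a cryptographic protocol. Nondeterministic processes and simulators also remain open. Finally, the enumeration of Section 6.1 is not practical. The lower bound relies on many rounds of challenges between the simulator and the environment, so functionalities with few such rounds are a natural target for an implementation.

## References

- [AC06] M. Abadi, V. Cortier. Deciding knowledge in security protocols under equational theories. *Theoretical Computer Science* 367, 2006.
- [B05] M. Baudet. Deciding security of protocols against off-line guessing attacks. CCS 2005.
- [BU13] F. Böhl, D. Unruh. Symbolic universal composability. CSF 2013.
- [C01] R. Canetti. Universally composable security: a new paradigm for cryptographic protocols. FOCS 2001.
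- [CCD13] V. Cheval, V. Cortier, S. Delaune. Deciding equivalence-based properties using constraint solving. *Theoretical Computer Science* 492, 2013.
- [CF01] R. Canetti, M. Fischlin. Universally composable commitments. CRYPTO 2001.
- [CH06] R. Canetti, J. Herzog. Universally composable symbolic analysis of mutual authentication and key-exchange protocols. TCC 2006.
- [CKR24] V. Cheval, S. Kremer, I. Rakotonirina. DeepSec: Deciding equivalence properties for security protocols — improved theory and practice. *TheoretiCS*, 2024. arXiv:2211.03225.
- [DKP09] S. Delaune, S. Kremer, O. Pereira. Simulation based security in the applied pi calculus. FSTTCS 2009.
- [DKR09] S. Delaune, S. Kremer, M. Ryan. Verifying privacy-type properties of electronic voting protocols. *Journal of Computer Security* 17(4), 2009.
- [FR79] J. Ferrante, C. Rackoff. *The Computational Complexity of Logical Theories*. Springer, 1979.
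- [KKT07] D. Kähler, R. Küsters, T. Truderung. Infinite state AMC-model checking for cryptographic protocols. LICS 2007.
- [KKW05] D. Kähler, R. Küsters, T. Wilke. Deciding properties of contract-signing protocols. STACS 2005.
- [M67] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- [PKW] M. Patrignani, R. Künnemann, R. S. Wahby, et al. Universal composability is robust compilation. arXiv:1910.08634, extended version.
- [RT03] M. Rusinowitch, M. Turuani. Protocol insecurity with a finite number of sessions and composed keys is NP-complete. *Theoretical Computer Science* 299, 2003.
- [S12] H. Schnoor. Deciding epistemic and strategic properties of cryptographic protocols. ESORICS 2012. Also Bericht 1012, Universität Kiel, 2010.
- [S16] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8(1), 2016.
- [V87] K. N. Venkataraman. Decidability of the purely existential fragment of the theory of term algebras. *Journal of the ACM* 34(2), 1987.
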